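# A Short Convergence Proof for Constrained Saddle-Point Dynamics via Variable Doubling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short convergence proof for the projected Optimistic Gradient Descent Ascent (OGDA) method on convex-concave problems. We first show that, once its variable is doubled, OGDA is exactly Tseng's forward-backward-forward iteration. A single projection inequality then yields convergence to a saddle point and the ergodic rate $O(1/T)$, under the assumptions and step-sizes of Huang, Meng, Sun and Ren. The same inequality covers the Extra-gradient (EG) method. The constant $1/2$ in those authors' bound on the objective error is false, as explicit examples show. The short proof gives the constant $3$, and a separate argument shows that the best possible constant is $2$.

## I. Introduction

Constrained saddle-point problems provide a common language for zero-sum games, Lagrangian duality and optimization over networks. Huang, Meng, Sun and Ren [1] used them to treat optimal consensus and resource allocation together. Their main result [1, Theorem 1] states that projected OGDA with a constant step-size $\alpha$ converges to a saddle point. It also bounds the objective error at the average of $T$ iterates by $\|z_0-z^*\|^2/(2\alpha T)$, where $z_0$ is the initial point and $z^*$ is a saddle point. Their Theorem 2 is the analogous statement for EG.

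The two methods go back to Korpelevich [2] and Popov [3]. Nemirovski [4] obtained the ergodic rate of EG, and the authors of [5] analyzed both methods without constraints as inexact proximal point methods. Projected OGDA is a case of the forward-reflected-backward method, whose convergence was proved by Malitsky and Tam [6]. The proofs in [1] and [6] use a Lyapunov function with an indefinite cross term. They apply Young's inequality once to make it decrease and again to bound it below, and then recover the distance to a solution from its limit.

Two works are closest to this paper. Böhm, Sedlmayer, Csetnek and Boţ [7] wrote OGDA as a variant of Tseng's method [8] that reuses an old gradient, and proved an ergodic gap bound. Morin, Banert and Giselsson [9] absorbed the cross term into a square. Their proof still needs a weighted Young inequality, a memory term chosen to cancel the resulting error, and a final step that removes this term from the limit.

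This paper shows that these corrections are unnecessary. There are three contributions.

- **c1)** We represent OGDA as Tseng's iteration itself, with no delayed gradient, in a doubled space. To our knowledge this representation is new.
- **c2)** We derive convergence and the ergodic rate from one use of the projection inequality. The Lyapunov function is an ordinary Euclidean distance, and Young's inequality is not used.
- **c3)** We show that the objective bound of [1] is false as printed, so that this clause cannot be proved. The bound becomes true when multiplied by $4$, and no smaller factor works. The rest of both theorems is proved as stated.

The other ingredients are known. Lemma 1 is the basic estimate of Tseng [8] and of Solodov and Svaiter [10]. Working on the diagonal of a product space is Pierra's device [11]. The Fejér monotonicity argument is classical, the averaging argument follows [4], and the comparison points in (13) follow Nedić and Ozdaglar [12].

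Section II states the problem. Section III presents the representation and the theorems. Section IV gives the counterexamples, and Section V concludes. The proofs are in the Appendix and use no result from the papers above.

## II. Preliminaries and Formulation

*Notation:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of a finite-dimensional Euclidean space. The projection $\mathcal P_\Lambda$ onto a nonempty closed convex set $\Lambda$ is nonexpansive, and $p=\mathcal P_\Lambda(u)$ satisfies $\langle u-p,p-w\rangle\ge0$ for all $w\in\Lambda$.

### A. Problem Formulation

Let $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ be closed and convex, and put $\Lambda=\mathcal X\times\mathcal Y$. Consider

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{1}$$

where $f:\Lambda\to\mathbb R$ is convex in $x$ and concave in $y$. A point $z^*=(x^*,y^*)\in\Lambda$ is a saddle point if $f(x^*,y)\le f(z^*)\le f(x,y^*)$ for all $(x,y)\in\Lambda$. The hypotheses are those of [1].

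**Assumption 1.** The function $f$ is continuously differentiable on $\Lambda$. The map $\nabla_xf$ has Lipschitz constants $l_{xx}$ in $x$ and $l_{xy}$ in $y$. The map $\nabla_yf$ has Lipschitz constants $l_{yx}$ in $x$ and $l_{yy}$ in $y$.

**Assumption 2.** Problem (1) has a saddle point.

### B. Gradient Operator and Gap Function

Let $F=(\nabla_xf,-\nabla_yf)$, $l=\max(l_{xx},l_{xy},l_{yx},l_{yy})$ and $\kappa=2l$. Between $z=(x,y)$ and $w=(x',y')$, each block of $F$ changes by at most $l(\|x-x'\|+\|y-y'\|)\le\sqrt2\,l\|z-w\|$. Hence $F$ is $\kappa$-Lipschitz.

Adding the gradient inequalities for $f(\cdot,y)$ and $-f(x,\cdot)$ gives

$$G(z,w):=f(x,y')-f(x',y)\le\langle F(z),z-w\rangle.\tag{2}$$

The gap $G$ is continuous, convex in $z$, and antisymmetric. By definition, $z^*$ is a saddle point exactly when $G(z^*,\cdot)\le0$ on $\Lambda$, or equivalently $G(\cdot,z^*)\ge0$.

## III. Saddle-Point Dynamics Analysis

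### A. OGDA method in a doubled space

Starting from $z_{-1}=z_0\in\Lambda$, OGDA computes

$$z_{k+1}=\mathcal P_\Lambda\big(z_k-2\alpha F(z_k)+\alpha F(z_{k-1})\big).\tag{3}$$

Let $\mathcal H$ be the Euclidean space of pairs $[a,b]$ with $a,b\in\mathbb R^{n+m}$ and

$$\|[a,b]\|^2=\tfrac12\|a\|^2+\tfrac12\|b\|^2 .$$

Identify $w\in\mathbb R^{n+m}$ with $[w,w]$. This preserves norms and makes $\Lambda$ a closed convex subset of $\mathcal H$. A pair acts on the diagonal through its mean:

$$\langle[a,b],w\rangle=\big\langle\tfrac{a+b}2,w\big\rangle,\qquad\text{and so}\qquad \mathcal P_\Lambda[a,b]=\mathcal P_\Lambda\big(\tfrac{a+b}2\big).\tag{4}$$

Define $g_k=[0,\,2\alpha F(z_k)]$ and $s_k=z_k+g_{k-1}-g_k$. Then $s_0=z_0$, and the first component of $s_k$ is $z_k$. Since $g_k$ has mean $\alpha F(z_k)$, iteration (3) reads

$$z_{k+1}=\mathcal P_\Lambda(s_k-g_k),\qquad s_{k+1}=z_{k+1}+g_k-g_{k+1}.\tag{5}$$

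**Remark 1.** For $B[a,b]=[0,2F(a)]$ we have $g_k=\alpha B(s_k)$ and $g_{k+1}=\alpha B(z_{k+1})$. Thus (5) is Tseng's iteration for the $2\kappa$-Lipschitz operator $B$, which accounts for the step-size bound $1/(2\kappa)$. The operator $B$ need not be monotone off the diagonal, and the proof does not require this.

### B. EG method

Starting from $z_0\in\Lambda$, EG computes

$$z_{k+\frac12}=\mathcal P_\Lambda\big(z_k-\alpha F(z_k)\big),\qquad z_{k+1}=\mathcal P_\Lambda\big(z_k-\alpha F(z_{k+\frac12})\big).\tag{6}$$

No doubling is needed here. Our treatment of EG is essentially the classical one of [2], [4], arranged to share its lemma and final steps with the OGDA proof.

### C. Convergence analysis

The main result is proved in Appendix A.

**Theorem 1.** *Let Assumptions 1–2 hold and let $0<\alpha<\frac1{2\kappa}$. Then the sequence $\{z_k\}$ generated by (3) converges to a saddle point of (1). For every $T\ge1$, every $w\in\Lambda$ and every saddle point $z^*$, the average $\hat z_T=(\hat x_T,\hat y_T)=\frac1T\sum_{k=1}^Tz_k$ satisfies*

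$$G(\hat z_T,w)\le\frac{1}{2\alpha T}\|z_0-w\|^2,\tag{7}$$

$$|f(\hat z_T)-f(z^*)|\le\frac{C}{\alpha T}\|z_0-z^*\|^2,\tag{8}$$

*with $C=3$.*

Its counterpart for EG is proved in Appendix B.

**Theorem 2.** *Let Assumptions 1–2 hold and let $0<\alpha<\frac1\kappa$. Then the conclusions of Theorem 1 hold for (6), with $\hat z_T=\frac1T\sum_{k=0}^{T-1}z_{k+\frac12}$.*

The last result, proved in Appendix C, determines the correct constant. It is not used in the proofs of Theorems 1–2.

**Theorem 3.** *In each of Theorems 1–2, inequality (8) holds with $C=2$. Each theorem is false for every $C<2$.*

**Remark 2.** In [1], (8) is stated with $C=\frac12$. The argument there reaches (7) with $w=z^*$, and then uses $f(x^*,\hat y_T)\le f(\hat x_T,\hat y_T)\le f(\hat x_T,y^*)$. These inequalities do not follow from the saddle-point property. For $f=xy$ and $z^*=0$, they would force $\hat x_T\hat y_T=0$.

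**Remark 3.** With $e_k=\alpha(F(z_k)-F(z_{k-1}))$, one has $\|s_k-w\|^2=\|z_k-e_k-w\|^2+\|e_k\|^2$. The mean $z_k-e_k$ of $s_k$ is the auxiliary point of [7], [9], so this distance is a close relative of the Lyapunov function in [9]. The gain comes from keeping both components. The residual $\|s_k-z_{k+1}\|$ then controls $\|z_k-z_{k+1}\|$, so each gradient error is absorbed in the step that creates it.

**Remark 4.** The proofs of Theorems 1–2 work with any Lipschitz constant $\kappa$ of $F$. They therefore apply to the consensus and resource allocation Lagrangians of [1, Corollaries 1–2], with $C=3$, whenever these have a saddle point. They also allow $z_0\notin\Lambda$, provided $F$ is defined, monotone and $\kappa$-Lipschitz on $\Lambda\cup\{z_0\}$.

## IV. Numerical Examples

Take $f(x,y)=xy$, $\mathcal X=[0,\infty)$, $\mathcal Y=\mathbb R$ and $z_0=(0,-1)$. Then $F(x,y)=(y,-x)$ and $\kappa=2$. The saddle points are the points $(0,y)$ with $y\ge0$. The nearest one to $z_0$ is $z^*=0$, for which $\|z_0-z^*\|=1$ and $f(z^*)=0$. The iterates listed below are exact.

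*Example 1:* OGDA with $\alpha=\frac15<\frac1{2\kappa}$ gives the following iterates.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $x_k$ | 0.2 | 0.4 | 0.568 | 0.704 | 0.80512 | 0.86848 | 0.8929408 |
| $-y_k$ | 1 | 0.92 | 0.8 | 0.6528 | 0.4848 | 0.303552 | 0.117184 |

Thus $|f(\hat z_7)|=4.4385408\cdot4.278336/49>0.387$. The bound claimed in [1, Theorem 1] is $5/14<0.358$.

*Example 2:* EG with $\alpha=\frac25<\frac1\kappa$ has first mid-points $(0.4,-1)$, $(0.736,-0.68)$ and $(0.89024,-0.2768)$. Thus $|f(\hat z_3)|=2.02624\cdot1.9568/9>0.44$. The bound claimed in [1, Theorem 2] is $5/12<0.42$.

## V. Conclusion

Doubling the variable turns projected OGDA into Tseng's iteration. Its convergence and ergodic rate then follow from the decrease of one Euclidean distance, as they do for EG. For both methods, the theorems of [1] hold once the constant $1/2$ in the objective bound is replaced by $2$, and this value is optimal.

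## Appendix

The proofs rest on the following standard estimate (cf. [8], [10]).

**Lemma 1.** *Let $\Lambda$ be a nonempty closed convex subset of a Euclidean space. Given vectors $s,g,h$, put $p=\mathcal P_\Lambda(s-g)$ and $t=p+g-h$. If $\|g-h\|\le\sigma\|s-p\|$, then for all $w\in\Lambda$,*

$$2\langle h,p-w\rangle+(1-\sigma^2)\|s-p\|^2\le\|s-w\|^2-\|t-w\|^2.\tag{9}$$

*Proof.* Since $s-g-p=s-t-h$, the projection inequality gives

$$2\langle h,p-w\rangle\le2\langle s-t,p-w\rangle=\|s-w\|^2-\|t-w\|^2-\|s-p\|^2+\|t-p\|^2 .$$

Finally, $\|t-p\|=\|g-h\|\le\sigma\|s-p\|$. ∎

Throughout, $R=\|z_0-z^*\|$.

### A. Proof of Theorem 1

*Step 1: One iteration.* Put $p_k=z_{k+1}$ and $\sigma=2\alpha\kappa<1$. Since the first component of $s_k$ is $z_k$,

$$\|s_{k+1}-p_k\|=\|g_k-g_{k+1}\|\le\frac{\sigma}{\sqrt2}\|z_k-z_{k+1}\|\le\sigma\|s_k-p_k\|.\tag{10}$$

So Lemma 1 applies to (5) with $h=g_{k+1}$. By (4) and (2), $\langle g_{k+1},p_k-w\rangle\ge\alpha G(p_k,w)$. Hence, for all $w\in\Lambda$,

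$$2\alpha G(p_k,w)+(1-\sigma^2)\|s_k-p_k\|^2\le\|s_k-w\|^2-\|s_{k+1}-w\|^2.\tag{11}$$

*Step 2: Convergence.* If $w$ is any saddle point, then $G(p_k,w)\ge0$. By (11), $\|s_k-w\|$ is nonincreasing and $s_k-p_k\to0$. By (10), also $s_{k+1}-p_k\to0$. Along a subsequence, $s_k$, $p_k$ and $s_{k+1}$ therefore have a common limit $\bar z\in\Lambda$.

Passing to this limit in (11) gives $G(\bar z,w)\le0$ for all $w\in\Lambda$, so $\bar z$ is a saddle point. Then $\|s_k-\bar z\|$ is nonincreasing and has a null subsequence. Thus $s_k\to\bar z$ and $p_k\to\bar z$.

*Step 3: Rates.* Summing (11) and using the convexity of $G(\cdot,w)$, we obtain

$$2\alpha T\,G(\hat z_T,w)+(1-\sigma^2)\sum_{k=0}^{T-1}\|s_k-p_k\|^2\le\|s_0-w\|^2-\|s_T-w\|^2.\tag{12}$$

Since $s_0=z_0$, this proves (7). Next, $f(x^*,\hat y_T)\le f(z^*)\le f(\hat x_T,y^*)$ gives

$$f(\hat z_T)-f(z^*)\le G\big(\hat z_T,(x^*,\hat y_T)\big),\qquad f(z^*)-f(\hat z_T)\le G\big(\hat z_T,(\hat x_T,y^*)\big).\tag{13}$$

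Because $p_k$ is the first component of $s_{k+1}$ and $\|s_{k+1}-z^*\|\le R$,

$$\|p_k-z^*\|\le\sqrt2\,R.\tag{14}$$

Hence $\hat z_T$, and with it both comparison points in (13), lie within $\sqrt2R$ of $z^*$. They lie within $(1+\sqrt2)R$ of $z_0$, and $(1+\sqrt2)^2<6$. So (7) gives (8) with $C=3$. ∎

### B. Proof of Theorem 2

Now put $\mathcal H=\mathbb R^{n+m}$, $s_k=z_k$, $p_k=z_{k+\frac12}$ and $\sigma=\alpha\kappa<1$. Apply Lemma 1 with $h=\alpha F(p_k)$ to both projections in (6). For the first, use the comparison point $z_{k+1}$ and drop the last term of (9). For the second, $g=h$, so (9) holds with $0$ in place of $\sigma$. This gives

$$2\alpha\langle F(p_k),p_k-z_{k+1}\rangle+(1-\sigma^2)\|z_k-p_k\|^2\le\|z_k-z_{k+1}\|^2,$$

$$2\alpha\langle F(p_k),z_{k+1}-w\rangle+\|z_k-z_{k+1}\|^2\le\|z_k-w\|^2-\|z_{k+1}-w\|^2 .$$

Their sum, together with (2), is (11). Nonexpansiveness of $\mathcal P_\Lambda$ gives $\|s_{k+1}-p_k\|\le\sigma\|s_k-p_k\|$, so Step 2 applies unchanged.

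For Step 3, only (14) needs checking. The first-order conditions at $z^*$ give $z^*=\mathcal P_\Lambda(z^*-\alpha F(z^*))$. Also, $F$ is monotone by (2) and the antisymmetry of $G$. Therefore

$$\|p_k-z^*\|^2\le\|z_k-z^*-\alpha(F(z_k)-F(z^*))\|^2\le(1+\sigma^2)\|z_k-z^*\|^2\le2R^2.\qquad∎$$

### C. Proof of Theorem 3

Both methods are treated together, in the notation of Appendices A and B. Translate coordinates so that $z^*=0$.

*Step 1: A smaller Lipschitz constant.* Projecting $F$ orthogonally onto $\operatorname{span}\mathcal X\times\operatorname{span}\mathcal Y$ changes no iterate and increases no constant in Assumption 1. Working in this subspace, we may assume that $\Lambda$ has interior points.

If $f$ is smooth, the Jacobian of $F$ at an interior point is $S+K$. Here $S=\operatorname{diag}(\nabla^2_{xx}f,-\nabla^2_{yy}f)$ satisfies $0\preceq S\preceq lI$, and $K$ is skew-symmetric with $\|K\|\le l$. Thus

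$$\|S+K\|\le\big\|S-\tfrac l2I\big\|+\big\|\tfrac l2I+K\big\|\le\tfrac{1+\sqrt5}{2}\,l\le0.81\,\kappa .$$

For general $f$, apply this bound to its mollifications. On any compact convex subset of the interior, these are eventually defined, satisfy the same bounds on $S$ and $K$, and have gradients converging to $\nabla f$. So $F$ is $0.81\kappa$-Lipschitz on the interior, and on $\Lambda$ by continuity. Consequently (12) holds with $\sigma=0.81$, and $c:=1-\sigma^2>\frac13$.

*Step 2: The upper bound.* By (13), $|f(\hat z_T)-f(z^*)|\le G(\hat z_T,w)$ for $w=\Pi\hat z_T\in\Lambda$. Here $\Pi$ is the orthogonal projection of $\mathcal H$ onto one of the subspaces $\{0\}\times\mathbb R^m$ and $\mathbb R^n\times\{0\}$ of $\mathbb R^{n+m}$. With sums over $k$ running from $0$ to $T-1$, define

$$a_k=\|p_k-s_k\|,\qquad A=\sum_k(p_k-s_k),\qquad U=s_T-s_0,\qquad v=\frac1T\sum_{j=1}^T\Pi s_j .$$

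Then $T(w-v)=\Pi(A-U)$. Since $4\langle\Pi U,\Pi A-\Pi U\rangle\le\|\Pi A\|^2$,

$$\begin{aligned}\|s_0-w\|^2-\|s_T-w\|^2&=\|s_0-v\|^2-\|s_T-v\|^2+\frac2T\langle\Pi U,\Pi A-\Pi U\rangle\\&\le2R^2+2\|v\|^2+\frac1{2T}\Big(\sum_ka_k\Big)^2 .\end{aligned}$$

Inequality (12), with horizon $j$ and comparison point $z^*$, gives $\|s_j\|^2\le R^2-c\sum_{k<j}a_k^2$. Averaging over $j$ yields $\|v\|^2\le R^2-c\sum_k(1-k/T)a_k^2$. Substituting both estimates in (12), we find

$$2\alpha T\,G(\hat z_T,w)\le4R^2+\frac1{2T}\Big(\sum_ka_k\Big)^2-c\sum_k\omega_ka_k^2,\qquad\omega_k=3-\frac{2k}T .$$

Now $\sum_k\omega_k^{-1}\le T\int_0^1\frac{dt}{3-2t}=\frac T2\ln3$. By the Cauchy–Schwarz inequality, the middle term is at most $\frac{\ln3}4\sum_k\omega_ka_k^2$. Since $\frac{\ln3}4<\frac13<c$, the right side is at most $4R^2$. This is (8) with $C=2$.

*Step 3: The lower bound.* Run either method on the problem of Section IV with a small step-size $\alpha$. All $O(\cdot)$ constants below are absolute. The iterates and mid-points have norm at most $\sqrt2$, so each step or half-step has length $O(\alpha)$. Both methods therefore satisfy

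$$z_{k+1}=\mathcal P_\Lambda\big(z_k-\alpha F(z_k)+O(\alpha^2)\big).$$

For $0\le k\le N=\lfloor\pi/\alpha\rfloor$, the points $\zeta_k=(\sin k\alpha,-\cos k\alpha)$ lie in $\Lambda$. They satisfy $\zeta_0=z_0$ and $\zeta_{k+1}=\zeta_k-\alpha F(\zeta_k)+O(\alpha^2)$. By nonexpansiveness,

$$\|z_{k+1}-\zeta_{k+1}\|\le(1+\alpha)\|z_k-\zeta_k\|+O(\alpha^2),\qquad k<N .$$

Hence $z_N$, and so $s_N$, is within $O(\alpha)$ of the saddle point $(0,1)$. The distance from $s_k$ to this point never increases. The limit of the iterates is therefore $(0,\bar y)$ with $\bar y=1+O(\alpha)$.

The $y$-updates are unconstrained. Summing them shows that $y_T-y_0$ equals $\alpha T\hat x_T$ for EG and $\alpha T\hat x_T+\alpha(x_{T-1}-x_T)$ for OGDA. In both cases $\alpha T\hat x_T\to1+\bar y$ and $\hat y_T\to\bar y$, so

$$\lim_{T\to\infty}\alpha T\,|f(\hat z_T)-f(z^*)|=(1+\bar y)\,\bar y=2+O(\alpha).$$

Since $R=1$ and $\alpha$ can be arbitrarily small, no $C<2$ is valid in (8). ∎

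## References

[1] Y. Huang, Z. Meng, J. Sun, and W. Ren, "A unified distributed method for constrained networked optimization via saddle-point dynamics," arXiv:2307.07318, 2023. Journal version: *IEEE Trans. Autom. Control*, pp. 1818–1825, 2024. Statements and numbering here refer to the arXiv text.

[2] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[3] L. D. Popov, "A modification of the Arrow–Hurwicz method for search of saddle points," *Math. Notes*, vol. 28, pp. 845–848, 1980.

[4] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM J. Optim.*, vol. 15, pp. 229–251, 2004.

[5] A. Mokhtari, A. Ozdaglar, and S. Pattathil, "Convergence rate of $O(1/k)$ for optimistic gradient and extra-gradient methods in smooth convex-concave saddle point problems," arXiv:1906.01115, 2019.

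[6] Y. Malitsky and M. K. Tam, "A forward-backward splitting method for monotone inclusions without cocoercivity," *SIAM J. Optim.*, vol. 30, pp. 1451–1472, 2020.

[7] A. Böhm, M. Sedlmayer, E. R. Csetnek, and R. I. Boţ, "Two steps at a time — taking GAN training in stride with Tseng's method," arXiv:2006.09033, 2020.

[8] P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM J. Control Optim.*, vol. 38, pp. 431–446, 2000.

[9] M. Morin, S. Banert, and P. Giselsson, "Nonlinear forward-backward splitting with momentum correction," arXiv:2112.00481, 2021.

[10] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Anal.*, vol. 7, pp. 323–345, 1999.

[11] G. Pierra, "Decomposition through formalization in a product space," *Math. Program.*, vol. 28, pp. 96–115, 1984.

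[12] A. Nedić and A. Ozdaglar, "Subgradient methods for saddle-point problems," *J. Optim. Theory Appl.*, vol. 142, pp. 205–228, 2009.
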